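# Universality of the separable covariance mixture model

Claude

*Autonomous unpublished manuscript*

## Abstract

The separable covariance mixture model
$$\sum_{r=1}^R A_r X B_r$$
of Deitmar (2026) is shown to be the general form of linear dependence in high dimensions. Consider a random matrix whose entries are linear combinations of independent, concentrated variables, with a bounded but otherwise arbitrary covariance operator. Up to an error $\varepsilon$, it can be replaced by a Gaussian mixture whose length $R$ does not depend on the dimension. This holds for the spectral distribution (see Theorem 2.5). After a random linear term is added, it also holds for every maximum and every free energy of the associated quadratic form, without any convexity, smoothness or product structure (see Theorem 2.4).

For Gaussian matrices of bounded weak variance, a complete invariant is found. Two such matrices have asymptotically equal values in all these problems, with any bounded number of vector variables, if and only if the operators in their matrix Dyson equations are close. This happens if and only if all their deterministic Hermitian deformations have asymptotically equal largest eigenvalues (see Theorem 2.6 and Corollary 2.7).

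## 1 Introduction

Dependence in a $(d\times n)$ data matrix $Y$ is usually modeled by applying a structured linear map to a matrix $X$ of independent standardized entries. Independent observations correspond to $Y=AX$ and separable data to $Y=AXB$. Deitmar (2026) proposed the *separable covariance mixture*
$$Y=\sum_{r=1}^R A_rXB_r, \tag{1.1}$$
which covers moving averages with non-commuting coefficients, and described its resolvents by a dual system of equations for two $(R\times R)$-matrices. The unstructured counterpart of (1.1) is the *linear model*
$$Y=\sum_{\alpha\in I}\xi_\alpha T_\alpha . \tag{1.2}$$
Here $I$ is finite, the $\xi_\alpha$ are independent and centered with variance one, and the deterministic matrices $T_\alpha$ are restricted only by a bound on the covariance operator of $Y$. Every centered Gaussian matrix with bounded covariance is of this form.

Two questions arise. The first is how much of (1.2) is captured by (1.1). An exact representation of the covariance generally needs $R$ to grow with the dimension, which removes the advantage of the dual system. The second is whether the data entering the dual system determine anything besides the spectrum. Sparse eigenvalues, cut norms and ground state energies all have the form
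$$\sup_{u,v}\big\{n^{-1/2}u^\top Yv+\psi(u,v)\big\} \tag{1.3}$$
with a non-concave $\psi$, and resolvents give no direct access to them.

Both questions are answered here. Theorems 2.4 and 2.5 reduce (1.2) to a mixture of bounded length. Theorem 2.6 shows that, for Gaussian matrices, the operator in the Dyson equation determines all values (1.3), uniformly in $\psi$. The proofs rest on:

- a regularity theorem, which approximates any bounded covariance by that of a short mixture (see Theorem 1.1),
- a partition of the unit ball into few cells, on each of which the approximation error is negligible (see Theorems 3.2 and 3.3),
- a decoupling of the linear and quadratic parts of the form on each cell (see Theorem 3.4).

### 1.1 Model and notation

Matrices are real unless stated otherwise. The Euclidean norm is $|\cdot|$, and $\mathbb B$ is the closed unit ball of $\mathbb R^N$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The Euclidean inner product of vectors, matrices or operators is $\langle\cdot,\cdot\rangle$. The letter $C$ denotes absolute constants.

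On $\mathbb R^{d\times n}$, let $P\otimes Q$ be the operator $M\mapsto PMQ^\top$. The covariance operator of a centered random matrix $Y$ is
$$\Sigma_Y(M):=\mathbb E\big[\langle Y,M\rangle Y\big].$$
The mixture (1.1) has covariance $\Psi\Psi^\top$, where $\Psi=\sum_rA_r\otimes B_r^\top$. It is called *Gaussian* if $X$ has iid standard normal entries. The *cut norm* of an operator $D$ is
$$\|D\|_\square:=\frac1{dn}\sup_{\|P\|,\|Q\|\le1}|\langle D,P\otimes Q\rangle|\ \le\ \frac{\|D\|_1}{dn}\ \le\ \|D\|. \tag{1.4}$$
Note that $\langle\Sigma_Y,P\otimes Q\rangle=\mathbb E\operatorname{tr}(P^\top YQY^\top)$.

Optimization problems are stated for a centered symmetric $(N\times N)$-matrix $W$. Define
$$H_W(x):=N^{-1/2}x^\top Wx\qquad\text{and}\qquad \mathcal S_W(M):=N^{-1}\mathbb E[WMW].$$
For two such matrices put
$$\Delta(W,W'):=\sup_{\|M\|\le1}\big\|(\mathcal S_W-\mathcal S_{W'})(M)\big\|=\sup_{u,v\in\mathbb B}\big\|(\mathcal S_W-\mathcal S_{W'})(uv^\top)\big\|_1. \tag{1.5}$$
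The two expressions agree by duality. The cut norm is an averaged version of $\Delta$, and $\|\Sigma_W-\Sigma_{W'}\|_\square\le\Delta(W,W')$.

A data matrix is covered by taking $N=d+n$ and $W=\frac12\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$, so that $x^\top Wx=u^\top Yv$ for $x=(u,v)$. For (1.1), the diagonal blocks of $\mathcal S_W$ are then multiples of the operators $S^{(A)}$ and $S^{(B)}$ of Deitmar (2026). Complex problems are covered by separating real and imaginary parts.

### 1.2 Approximating mixtures

The approximating mixture is supplied by the next theorem, which is proved in Section 7.

**1.1 Theorem (Regularity).** Let $\varepsilon\in(0,1)$, and let $\Sigma$ be an operator on $\mathbb R^{d\times n}$ with $0\preceq\Sigma\preceq\mathrm{Id}$. There is a Gaussian mixture $Y^\sharp=\sum_{r\le R}A_rXB_r$ such that
$$\|\Sigma_{Y^\sharp}\|\le1\qquad\text{and}\qquad\|\Sigma-\Sigma_{Y^\sharp}\|_\square\le\varepsilon .$$
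Both $R$ and $\sigma^2:=\sum_r\|A_r\|^2=\sum_r\|B_r\|^2$ are at most $\exp(C\varepsilon^{-5})$, whatever the values of $d$ and $n$.

### 1.3 The matrix Dyson equation and Gaussian comparison

That $\mathcal S_W$ governs the spectrum is known in great generality (cf. Bandeira et al., 2023; Brailovskaya and van Handel, 2024). The new point in Theorem 2.5 is that a mixture of bounded length suffices. Finer spectral results are available under decay of correlations, for independent columns, and for sums of independent separable components (cf. Erdős et al., 2019; Fan et al., 2026; Hazarika and Paul, 2026).

Beyond the spectrum, the closest result is the convex Gaussian min-max theorem of Esmaili Mallory et al. (2025). It assumes that the covariance is a sum of Kronecker products of positive semi-definite matrices, and its two-sided form requires convexity. Universality of iterative algorithms is studied by Lovig et al. (2025) and Gorini et al. (2026).

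For non-convex problems there are two standard tools. The quantitative Sudakov–Fernique inequality of Chatterjee (2005) needs the increment variances of two processes to be uniformly close, which may fail when $\Delta\to0$ (see Remark 2.9). The Lindeberg arguments of Carmona and Hu (2006) and Sawhney and Sellke (2024) concern independent entries.

Several ideas below are borrowed. Theorem 1.1 is a non-commutative version of the weak regularity lemma of Frieze and Kannan (1999). Its proof follows the boosting argument of Trevisan et al. (2009) and the approximation by squares of polynomials in Lee et al. (2015). A qualitative relative appears in Anantharaman-Delaroche and Havet (1990). Lemma 5.1 is a variant of an entropy estimate of Latała (2006), and gradients of low complexity are used in the spirit of Chatterjee and Dembo (2016). Lemma 6.3 uses Maurey's sampling method (cf. Pisier, 1981). Localized directions are also treated separately by Sawhney and Sellke (2024).

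## 2 Main results

**2.1 Assumption (Non-asymptotic assumptions).** Let $W$ be a centered symmetric random $(N\times N)$-matrix. Each result states which of the following conditions it uses.

- **(A1)** $\operatorname{Var}(x^\top Wy)\le1$ for all $x,y\in\mathbb B$.
- **(A2)** $W$ has the form (1.2) with symmetric $T_\alpha$, and $\|\Sigma_W\|\le1$.
- **(A3)** There is a $K\ge1$ such that $\mathbb E\,e^{s(f(\xi)-\mathbb Ef(\xi))}\le e^{K^2s^2/2}$ for all $s\in\mathbb R$ and all convex $1$-Lipschitz $f:\mathbb R^I\to\mathbb R$.

Constants depending only on $K$ are written $\mathcal C$.

**2.2 Remark (Discussion of assumptions).** The bounds $1$ are normalizations, since any other constant can be removed by scaling. Condition (A2) says that $\sum_\alpha\langle T_\alpha,M\rangle^2\le\|M\|_F^2$ for all $M$. It implies $\|T_\alpha\|_F\le1$, and it requires no decay of correlations. The bound (A1) on the *weak variance* is much weaker and allows $\|\Sigma_W\|$ to be of order $N$.

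Condition (A3) holds for Gaussian and for uniformly bounded variables (cf. Boucheron et al., 2013, Chapters 5 and 7). If $W$ is Gaussian and satisfies (A1), or if it satisfies (A2) and (A3), a union bound over a net gives
$$\mathbb E\|W\|^3\le\mathcal CN^{3/2}. \tag{2.1}$$

**2.3 Definition (Criteria and center maps).** A *criterion* with inverse temperature $\beta\in(0,\infty]$ is a functional of bounded Borel functions $h$ on $\mathbb B$ of the form
$$F(h)=\frac1{\beta N}\log\int e^{\beta Nh}\,d\mu\quad(\beta<\infty),\qquad F(h)=\sup_{\mathbb B}\,(h+\psi)\quad(\beta=\infty).$$
Here $\mu$ is any finite non-zero measure, and $\psi:\mathbb B\to[-\infty,\infty)$ is any function with a finite supremum.

A *center map* is a Borel map $\pi:\mathbb B\to2\mathbb B$ with finite range and $|x-\pi(x)|\le1$ for all $x$. Its values $m$ are the *centers*, and the sets $\pi^{-1}(m)$ are the *cells*. The restriction of $F$ to the cell of $m$ is written $F_m$. Cells with $F_m\equiv-\infty$ are ignored.

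**2.4 Theorem (Reduction to a mixture).** Let $\varepsilon\in(0,1)$. There is a number $R_0\le\exp(\mathcal C\varepsilon^{-1000})$ with the following property. If $N\ge R_0$ and $W$ satisfies (A2) and (A3), then there exist

- a Gaussian mixture $Z=\sum_{r\le R}A_rXB_r$, independent of $W$, with $R,\sigma^2\le R_0$ and $\|\Sigma_Z\|\le1$,
- a center map with at most $e^{\varepsilon N}$ centers,

such that, with $W^\sharp:=(Z+Z^\top)/\sqrt2$ and
$$h_m(x):=H_{W^\sharp}(x-m)+2N^{-1/2}\langle Wm,x-m\rangle, \tag{2.2}$$
every criterion satisfies
$$\mathbb E\Big|F(H_W)-\max_m\mathbb EF_m(h_m)\Big|\le\varepsilon\,(1+1/\beta). \tag{2.3}$$

One mixture and one partition serve all criteria. In each expectation on the left of (2.3) that involves $h_m$, the original matrix survives only through the law of the single vector $Wm$.

For the spectral distribution no linear term is needed. Write $s_Y(z):=\frac1n\operatorname{tr}\big(\frac1nY^\top Y-z\big)^{-1}$.

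**2.5 Theorem (Reduction of spectra).** Let $d\le c_*n$, and let $Y$ be a $(d\times n)$-matrix of the form (1.2) with $\|\Sigma_Y\|\le1$ and $\mathbb E\xi_\alpha^4\le K$. Let $Y^\sharp$ be the mixture of Theorem 1.1 for $\Sigma_Y$ and $\varepsilon$. If $\operatorname{Im}z\ge\eta>0$ and $|z|\le\kappa$, then
$$\mathbb E|s_Y(z)-s_{Y^\sharp}(z)|\le\mathcal C(c_*,K,\eta,\kappa)\,\big(\varepsilon+n^{-1/2}\big).$$

By passing to subsequences, every limiting spectral distribution of such a linear model is therefore a weak limit of limiting spectral distributions of mixtures of fixed length.

**2.6 Theorem (Gaussian comparison).** Let $W$ and $W'$ be Gaussian and satisfy (A1).

a) Any criteria $F^1,\dots,F^\ell$ satisfy
$$\Big|\mathbb E\min_iF^i(H_W)-\mathbb E\min_iF^i(H_{W'})\Big|\le C\Big(\Delta(W,W')+\frac1N\Big)^{1/1000}\sqrt{1+\frac{\log\ell}N}.$$

b) Conversely, let $\lambda_1$ denote the largest eigenvalue and put
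$$\omega:=\sup_A\big|\mathbb E\lambda_1(N^{-1/2}W+A)-\mathbb E\lambda_1(N^{-1/2}W'+A)\big|,$$
where $A$ ranges over deterministic complex Hermitian matrices. Then $\Delta(W,W')\le C(\sqrt\omega+1/N)$.

Since $\ell$ may be exponential in $N$, part (a) includes min-max problems whose minimizing variable ranges over a net.

**2.7 Corollary (Complete invariant).** For two sequences of Gaussian matrices satisfying (A1), the following statements are equivalent as $N\to\infty$.

a) $\Delta(W,W')\to0$.

b) For every fixed $k$, one has $\sup_F|\mathbb EF(H_{\mathrm{Id}_k\otimes W})-\mathbb EF(H_{\mathrm{Id}_k\otimes W'})|\to0$, where $F$ ranges over all criteria in dimension $kN$.

c) $\omega\to0$.

Agreement on eigenvalue problems thus forces agreement on all maximization problems and free energies. For non-Gaussian models, let $\mathcal W_1$ denote the Wasserstein distance between laws on $\mathbb R^N$.

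**2.8 Corollary (Non-Gaussian comparison).** Let $W$ and $W'$ satisfy (A2) and (A3). If $\|\Sigma_W-\Sigma_{W'}\|_\square\le\varepsilon\le1$ and $N\ge\varepsilon^{-2}$, then every criterion satisfies
$$|\mathbb EF(H_W)-\mathbb EF(H_{W'})|\le\mathcal C\varepsilon^{1/200}(1+1/\beta)+4N^{-1/2}\sup_{u\in\mathbb B}\mathcal W_1(Wu,W'u).$$

These results are reductions and comparisons. They do not give a closed formula for the value of a general criterion at a mixture. The exponents have not been optimized.

**2.9 Remark (Examples).**

1) *Spin glasses with dependent couplings.* Let $J^0=(X+X^\top)/\sqrt2$ with standard Gaussian $X$. Let $J$ be a centered symmetric Gaussian matrix of bounded weak variance such that
$$\max_{i,k}\sum_{j,l}\big|\operatorname{Cov}(J_{ij},J_{kl})-\operatorname{Cov}(J^0_{ij},J^0_{kl})\big|=o(\sqrt N). \tag{2.4}$$
By the Schur test, the self-adjoint map $\mathcal S_J-\mathcal S_{J^0}$ has norm $o(N^{-1/2})$ with respect to $\|\cdot\|_F$. Hence $\Delta(J,J^0)\to0$. The Sherrington–Kirkpatrick model with couplings $J$ therefore has the same limiting free energy as that with couplings $J^0$, which is given by the Parisi formula (cf. Talagrand, 2006).

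For instance, let $N$ be an odd prime, let $Y_{ij}=(X_{i,j}+X_{i+j,\,i+2j})/\sqrt2$ with indices modulo $N$, and put $J=(Y+Y^\top)/\sqrt2$. Then $\|\Sigma_J\|\le4$, and the sums in (2.4) are at most $2$. At the constant spin configuration, however, the variance of $H_J$ is twice that of $H_{J^0}$.

2) *The linear term in (2.2) is necessary.* Let $(s_{ij})$ be a symmetric Hadamard matrix. Let the $W_{ij}$, $i\le j$, be independent Gaussians with variances $(1+s_{ij})/4$. The $N$ matrices $\operatorname{Cov}(We_j)$ have pairwise trace distance $N/4$.

Now let $W^\sharp$ be any symmetrized Gaussian mixture with fixed $R$ and $\sigma^2$ and with $\|\Sigma_{W^\sharp}\|\le2$. Up to $O(1)$ in trace norm, $\operatorname{Cov}(W^\sharp e_j)$ is a bounded linear combination of the $2R^2$ matrices $A_rA_s^\top$ and $B_r^\top B_s$. By the pigeonhole principle, two of these covariances are $o(N)$ apart. Hence some $j$ satisfies
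$$\|\operatorname{Cov}(We_j)-\operatorname{Cov}(W^\sharp e_j)\|_1\ge N/8-o(N).$$
By (10.2) below, a real eigenvalue problem then separates $W$ from $W^\sharp$ by an absolute constant.

## 3 Supporting theorems

A *form* is a self-adjoint operator $D$ on $\mathbb R^{N\times N}$ whose range consists of symmetric matrices. It is identified with the four-linear function
$$D(x,y,z,w):=\langle xy^\top,D(zw^\top)\rangle .$$
This function is symmetric in $(x,y)$, in $(z,w)$, and under exchange of the two pairs. Dots indicate free arguments. Differences of covariance operators of symmetric matrices are forms.

**3.1 Definition (Tests).** A *test* is a pair $(\mathcal A,\eta)$ with $\emptyset\ne\mathcal A\subset4\mathbb B$ and $\eta>0$. A vector $\delta\in\mathbb B$ *passes* it if $|\langle a,\delta\rangle|\le2\eta$ for all $a\in\mathcal A$. The *cost* of the test is
$$\frac{1+\log\mathcal N(\mathcal A,\eta)}{\eta^2N},$$
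where $\mathcal N(\mathcal A,\eta)$ is the smallest cardinality of an $\eta$-net of $\mathcal A$ contained in $\mathcal A$.

The first theorem shows that every point passes cheap tests after subtraction of one of few centers. The tests may depend on the center.

**3.2 Theorem (Construction of centers).** Suppose that at most $16$ tests, each of cost at most $\theta$, are attached to every $m\in2\mathbb B$. Then there is a center map $\pi$ with at most $2e^{80\theta N}$ centers such that $x-\pi(x)$ passes all tests attached to $\pi(x)$, for every $x\in\mathbb B$.

The second theorem provides cheap tests on whose solutions a form is small.

**3.3 Theorem (Negligible forms).** Let $D$ be a form.

a) Let $N^{-1}\le a\le1$. Suppose that $|D|\le4$ on $\mathbb B^4$, that $\|D\|\le aN$, and that $\|D(x,\cdot,z,\cdot)\|_F\le a\sqrt N$ for all $x,z\in\mathbb B$. There are two tests of cost at most $a^{1/10}$ such that
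$$|D(\delta,y,\delta',w)|\le Ca^{1/40}$$
whenever $\delta$ and $\delta'$ pass both tests and $y,w\in\mathbb B$.

b) Suppose that $\|D\|\le2$, $\|D\|_\square\le\varepsilon\le1$ and $N\ge\varepsilon^{-2}$. There are two tests of cost at most $\varepsilon^{1/12}$ such that
$$|D(\delta,\delta,z,w)|\le C\varepsilon^{1/48}$$
whenever $\delta$ passes both tests and $z,w\in\mathbb B$.

The third theorem is the probabilistic part of Theorem 2.4.

**3.4 Theorem (Decoupling).** Let $\varepsilon\in(0,1]$ and $N\ge\varepsilon^{-2}$, and let $W$ satisfy (A2) and (A3). Let $W^\sharp$ be an independent centered symmetric Gaussian matrix with
$$\|\Sigma_{W^\sharp}\|\le2\qquad\text{and}\qquad\|\Sigma_W-\Sigma_{W^\sharp}\|_\square\le\varepsilon .$$
There is a center map with at most $\exp(C\varepsilon^{1/12}N)$ centers such that, for every criterion, the left side of (2.3) is at most $\mathcal C\varepsilon^{1/200}(1+1/\beta)$. If a second matrix satisfies the same hypotheses as $W$, one center map can be chosen for both.

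## 4 Proof of Theorem 3.2

i) *An iteration.* Fix a minimal net for each test. Given $x\in\mathbb B$, start from $m=0$. Suppose that a test $(\mathcal A,\eta)$ attached to $m$ has a net point $a$ and a sign $s$ with $s\langle a,x-m\rangle>\eta$. Take the first such choice in a fixed enumeration and move to $m':=m+s\eta a/16$. Since $|a|\le4$,
$$|x-m'|^2\le|x-m|^2-\eta^2/16 .$$
Call $\eta^2/16$ the *gain* of the move. Throughout the iteration $|x-m|\le1$, so $m\in2\mathbb B$ and the total gain is at most $1$. Each gain is at least $1/(16\theta N)$, so the iteration stops.

Let $\pi(x)$ be the final point. All net points of a test $(\mathcal A,\eta)$ attached to it satisfy $|\langle a,x-\pi(x)\rangle|\le\eta$. Since $|x-\pi(x)|\le1$, the test is passed.

ii) *Counting the centers.* Give each move the weight $\exp(-80\theta N\cdot\text{gain})$. If a test has a net of size $\mathcal N$, its moves have total weight at most
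$$2\mathcal Ne^{-5(1+\log\mathcal N)}\le1/32 .$$
All moves from a given point thus have total weight at most $1/2$. With weights multiplied along paths, all finite paths from $0$ have total weight at most $2$.

Each path produced in (i) has weight at least $e^{-80\theta N}$, so there are at most $2e^{80\theta N}$ of them. The cells are defined by finitely many linear inequalities and are therefore Borel. ∎

## 5 Proof of Theorem 3.3

The proof uses one covering lemma. Let $\Phi$ be a $k$-linear map between Euclidean spaces. For $u=(u_1,\dots,u_k)$ and $J\subset\{1,\dots,k\}$, let $\Phi_J(u)$ be the tensor obtained by inserting $u_j$ for $j\notin J$ and leaving the other arguments free.

**5.1 Lemma (Covering multilinear images).** Let $k\le3$ and $t\ge1$, and let $U$ be a subset of the product of the unit balls. If
$$\rho:=\sup_{u\in U}\sum_{J\ne\emptyset}t^{-|J|}\|\Phi_J(u)\|_F^2\le\frac{\eta^2}{16},$$
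then $\mathcal N(\Phi(U),\eta)\le e^{4t}$.

In particular, if $\Phi(U)\subset4\mathbb B$, the test $(\Phi(U),\eta)$ costs at most $5t/(\eta^2N)$.

i) *First test for (a).* Summing the hypothesis over an orthonormal basis gives
$$\|D(\cdot,\cdot,\cdot,w)\|_F^2\le a^2N^2\quad(w\in\mathbb B)\qquad\text{and}\qquad\|D\|_F^2\le a^2N^3. \tag{5.1}$$
Consider $\Phi(M,w):=N^{-1/2}D(M)w$ for $\|M\|_F\le1$ and $w\in\mathbb B$. Its values lie in $4\mathbb B$, because $|z^\top D(M)w|\le4\|M\|_1\le4\sqrt N$ for $z\in\mathbb B$.

Take $t=a^{3/4}N$. By (5.1) and $\|D\|\le aN$,
$$\rho\le2a^2N/t+a^2N^2/t^2\le3a^{1/2}.$$
With $\eta_1=7a^{1/4}$ this gives a test of cost at most $a^{1/4}$. If $\delta'$ passes it, then
$$\|D(\cdot,\cdot,\delta',w)\|_F\le14a^{1/4}\sqrt N\qquad\text{for all }w\in\mathbb B. \tag{5.2}$$

ii) *Second test for (a).* Let $\Phi(y,z,w):=D(\cdot,y,z,w)$, and let $U\subset\mathbb B^3$ consist of the triples in which $z$ passes the first test. For $J\neq\emptyset$ one has
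$$\|\Phi_J(u)\|_F^2\le196\,a^{1/2}N^{|J|}.$$
This follows from (5.2) if only $y$ is free, from the hypothesis if only $z$ or only $w$ is free, and from (5.1) otherwise.

For $t=a^{3/20}N$ one gets $\rho\le1372\,a^{1/20}$. With $\eta_2=150a^{1/40}$ the test costs at most $a^{1/10}$. Passing it is the assertion of (a).

iii) *From the cut norm to a spectral norm.* For (b), put $a=\varepsilon^{1/3}$, so that $N\ge a^{-6}$. The bound $\|D\|\le2$ gives
$$\|D(\cdot,\cdot,z,w)\|_F^2\le4,\qquad\|D(\cdot,\cdot,\cdot,w)\|_F^2\le4N,\qquad\|D\|_F^2\le4N^2 \tag{5.3}$$
for $z,w\in\mathbb B$. Define $\mathcal D$ by $\langle P,\mathcal D(Q)\rangle=\langle D,P\otimes Q\rangle$. Then
$$|\langle P,\mathcal D(Q)\rangle|\le\min\big(\varepsilon N^2\|P\|\|Q\|,\ 2\|P\|_1\|Q\|_1\big). \tag{5.4}$$
Let $\|P\|_F=\|Q\|_F=\sqrt N$. Split both matrices according to whether their singular values exceed $1/a$. The large parts have trace norm at most $aN$. The small parts have spectral norm at most $1/a$ and, like $P$ and $Q$, trace norm at most $N$. Now (5.4) gives $|\langle P,\mathcal D(Q)\rangle|\le5aN^2$. Therefore
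$$\|\mathcal D(Q)\|_F\le5aN\|Q\|_F\qquad\text{for all }Q. \tag{5.5}$$

iv) *First test for (b).* Let $\Phi(Q,z):=N^{-1/2}\mathcal D(Q)z$ for $\|Q\|_F\le1$ and $z\in\mathbb B$. By (5.4), its values lie in $2\mathbb B$. For $t=a^{3/2}N$, the bounds (5.3) and (5.5) give
$$\rho\le4/t+25a^2N/t+4N/t^2\le33a^{1/2}.$$
With $\eta_1=23a^{1/4}$ the test costs at most $a$. If $y$ passes it, then
$$\|D(y,\cdot,z,\cdot)\|_F\le46a^{1/4}\sqrt N\qquad\text{for all }z\in\mathbb B. \tag{5.6}$$

v) *Second test for (b).* Take again $\Phi(y,z,w)=D(\cdot,y,z,w)$, now on the triples in which $y$ passes the first test. Use (5.6) if only $z$ or only $w$ is free, and (5.3) otherwise. For $t=a^{3/8}N$ this gives
$$\rho\le Ca^{1/2}N/t+4/t+12N/t^2+4N^2/t^3\le Ca^{1/8}.$$
If $\eta_2$ is a sufficiently large absolute multiple of $a^{1/16}=\varepsilon^{1/48}$, the test costs at most $a^{1/4}=\varepsilon^{1/12}$. Taking $y=\delta$ proves (b). ∎

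## 6 Proof of Theorem 3.4

A criterion is convex, commutes with the addition of constants, and is $1$-Lipschitz for the supremum norm. For fixed $f$, the functional $h\mapsto F(h+f)$ is again a criterion.

Criteria can also be *discretized at scale* $\varepsilon$. Take a maximal $\varepsilon$-separated subset $\mathcal T$ of a set carrying $F$, and let $p$ be a nearest point map onto $\mathcal T$. Then $|\mathcal T|\le(3/\varepsilon)^N$. The functional $h\mapsto F(h\circ p)$ is a criterion carried by $\mathcal T$, and it differs from $F(h)$ by at most $\varepsilon\operatorname{Lip}(h)$.

Three lemmas are needed.

**6.1 Lemma (Gaussian interpolation).** Let $F^1,\dots,F^\ell$ be criteria carried by a finite set $\mathcal T$. Let $h$ and $h'$ be centered Gaussian processes on $\mathcal T$ whose covariances differ by at most $\zeta/N$ in each entry. Then
$$\Big|\mathbb E\min_iF^i(h)-\mathbb E\min_iF^i(h')\Big|\le4\sqrt{\zeta\log(\ell|\mathcal T|)/N}.$$

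**6.2 Lemma (Replacement).** Let $F$ be carried by a set $\mathcal T$ with $\log|\mathcal T|\le LN$, where $L\ge1$. Suppose that $c(x)=c'(x)+c''(x)\in\mathbb R^I$ satisfies
$$|c'(x)|\le5,\qquad\max_\alpha|c'_\alpha(x)|\le5N^{-0.55},\qquad|c''(x)|\le60N^{-0.05}$$
for all $x\in\mathcal T$. If $\xi$ is as in (1.2) and (A3), and $g$ is standard Gaussian, then
$$\big|\mathbb EF(N^{-1/2}\langle\xi,c\rangle)-\mathbb EF(N^{-1/2}\langle g,c\rangle)\big|\le\mathcal CLN^{-0.01}.$$

**6.3 Lemma (Delocalization).** Under (A2) there are two tests of cost at most $CN^{-1/20}$ with the following property. If $\delta$ passes both, then $|T_\alpha\delta|\le N^{-0.2}$ for all $\alpha$. Moreover, for every $y\in\mathbb B$,
$$\Big(\sum_{\alpha\in J}(\delta^\top T_\alpha y)^2\Big)^{1/2}\le12N^{-0.05},$$
where $J:=\{\alpha:|T_\alpha y|\le N^{-0.2}\text{ and }|\delta^\top T_\alpha y|>N^{-0.55}\}$.

i) *Choice of the center map.* For $m\in2\mathbb B$ define
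$$J_m:=\{\alpha:|T_\alpha m|>2N^{-0.2}\}.$$
Condition (A2) gives $\sum_\alpha|T_\alpha m|^2\le4N$, so $|J_m|\le N^{1.4}$. With $E_i:=\Sigma_W(me_i^\top)$, consider the forms
$$D_1:=\Sigma_W-\Sigma_{W^\sharp},\qquad D_2:=\frac14\sum_{i=1}^N\langle E_i,\cdot\rangle E_i,\qquad D_3:=\sum_{\alpha\in J_m}\langle T_\alpha,\cdot\rangle T_\alpha .$$
One has $\|D_1\|\le2$. The forms $D_2$ and $D_3$ are positive semi-definite contractions, because $\langle M,D_2(M)\rangle=\frac14|\Sigma_W(M)m|^2$ and $D_3\preceq\Sigma_W$. Their traces are at most $N$ and $N^{1.4}$. By (1.4), their cut norms are at most $N^{-0.6}\le\varepsilon$.

Attach to $m$ the six tests of Theorem 3.3(b) for these forms, and the two tests of Lemma 6.3. All have cost at most $C\varepsilon^{1/12}$. If there is a second matrix, attach its eight tests too. Theorem 3.2 gives a center map with the required number of centers.

ii) *Estimates on a cell.* Fix a center $m$. For $x$ in its cell write $\delta=x-m$ and
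$$a_\alpha(x):=2m^\top T_\alpha\delta,\qquad b_\alpha(x):=\delta^\top T_\alpha\delta .$$
Then $|a(x)|\le4$, $|b(x)|\le1$ and
$$H_W(x)=H_W(m)+N^{-1/2}\langle\xi,a(x)+b(x)\rangle. \tag{6.1}$$
For $x,x'$ in the cell, the tests for $D_1$, $D_2$ and $D_3$ respectively give
$$\big|\langle b(x),b(x')\rangle-\Sigma_{W^\sharp}(\delta,\delta,\delta',\delta')\big|\le C\varepsilon^{1/48}, \tag{6.2}$$
$$|\langle a(x),b(x')\rangle|\le4D_2(\delta',\delta',\delta',\delta')^{1/2}\le C\varepsilon^{1/96}, \tag{6.3}$$
$$\sum_{\alpha\in J_m}b_\alpha(x)^2\le C\varepsilon^{1/48}. \tag{6.4}$$

Let $\bar a$ and $\bar b$ be obtained by setting the coordinates in $J_m$ to zero. Split their coordinates at the thresholds $4N^{-0.55}$ and $N^{-0.55}$ respectively. Lemma 6.3, with $y=m/2$ and with $y=\delta$, shows that both $c=\bar a$ and $c=\bar a+\bar b$ satisfy the hypotheses of Lemma 6.2.

iii) *Comparison on a cell.* Discretize $F_m$ at scale $\varepsilon$ within the cell, and put $L=\log(3/\varepsilon)$. By (2.1), this changes $\mathbb EF_m(H_W)$ and $\mathbb EF_m(h_m)$ by at most $\mathcal C\varepsilon$. The term $H_W(m)$ in (6.1) is centered and constant in $x$, so it may be dropped.

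Let $f:=N^{-1/2}\langle\xi,a-\bar a\rangle$, which depends only on $(\xi_\alpha)_{\alpha\in J_m}$. With an independent standard Gaussian vector $g$, define
$$\begin{aligned}
h^{0}&:=N^{-1/2}\langle\xi,a+b\rangle,\\
h^{1}&:=f+N^{-1/2}\langle\xi,\bar a+\bar b\rangle,\\
h^{2}&:=f+N^{-1/2}\langle g,\bar a+\bar b\rangle,\\
h^{3}&:=f+N^{-1/2}\langle g,\bar a\rangle+H_{W^\sharp}(\delta),\\
h^{4}&:=f+N^{-1/2}\langle\xi,\bar a\rangle+H_{W^\sharp}(\delta)=h_m .
\end{aligned}$$
By (6.4) and the sub-Gaussian maximal inequality,
$$\mathbb E\max_{\mathcal T}|h^0-h^1|\le\mathcal C\varepsilon^{1/96}\sqrt L .$$
Condition on $(\xi_\alpha)_{\alpha\in J_m}$ and on $W^\sharp$. By Lemma 6.2, the steps from $h^1$ to $h^2$ and from $h^3$ to $h^4$ each change $\mathbb EF_m$ by at most $\mathcal CLN^{-0.01}$.

For the remaining step, condition on $(\xi_\alpha)_{\alpha\in J_m}$ only. The processes $h^2-f$ and $h^3-f$ are Gaussian. Multiplied by $N$, the difference of their covariances is
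$$\langle\bar a(x),\bar b(x')\rangle+\langle\bar b(x),\bar a(x')\rangle+\langle\bar b(x),\bar b(x')\rangle-\Sigma_{W^\sharp}(\delta,\delta,\delta',\delta').$$
By (6.4), removing the bars changes this by at most $C\varepsilon^{1/96}$. By (6.2) and (6.3), the resulting expression is at most $C\varepsilon^{1/96}$ in absolute value. Lemma 6.1 bounds the error of this step by $C\varepsilon^{1/192}\sqrt L$.

Since $N\ge\varepsilon^{-2}$, these estimates give
$$|\mathbb EF_m(H_W)-\mathbb EF_m(h_m)|\le\mathcal C\varepsilon^{1/200}. \tag{6.5}$$

iv) *Combining the cells.* Each $F_m(H_W)$ is a convex $N^{-1/2}$-Lipschitz function of $\xi$. Condition (A3) and the bound on the number of centers give
$$\mathbb E\max_m\big|F_m(H_W)-\mathbb EF_m(H_W)\big|\le\mathcal C\varepsilon^{1/24}.$$
Moreover, $0\le F-\max_mF_m\le C\varepsilon^{1/12}/\beta$. Together with (6.5), this proves the theorem. ∎

## 7 Proof of Theorem 1.1

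It suffices to achieve accuracy $3\varepsilon$. Let $\tau:=\operatorname{tr}/(dn)$ and $\phi(s):=\log(1+e^s)$.

i) *A potential.* For self-adjoint operators $L$ put
$$V(L):=\tau\big(\phi(L)-\Sigma L\big).$$
Since $0\preceq\Sigma\preceq\mathrm{Id}$, one has $\tau(\Sigma L)\le\tau(L_+)\le\tau(\phi(L))$. Thus $V\ge0$, while $V(0)=\log2$.

The function $\phi'$ is $\frac14$-Lipschitz, and hence so is $L\mapsto\phi'(L)$ in the Frobenius norm. Every self-adjoint contraction $E$ therefore satisfies
$$V(L+4\varepsilon E)\le V(L)-4\varepsilon\,\tau\big((\Sigma-\phi'(L))E\big)+2\varepsilon^2. \tag{7.1}$$

ii) *Descent.* Start from $L=0$. If $\|\Sigma-\phi'(L)\|_\square>\varepsilon$, there are contractions $P,Q$ such that
$$E:=\tfrac12\big(P\otimes Q+P^\top\otimes Q^\top\big)$$
satisfies $\tau((\Sigma-\phi'(L))E)>\varepsilon$. Replace $L$ by $L+4\varepsilon E$. By (7.1), the potential drops by at least $2\varepsilon^2$.

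After at most $1/(2\varepsilon^2)$ steps, one has $\|\Sigma-\phi'(L)\|_\square\le\varepsilon$. At that point $L=\sum_jP_j\otimes Q_j$ has at most $\varepsilon^{-2}$ terms, and
$$\sum_j\|P_j\|\|Q_j\|\le b:=2/\varepsilon .$$

iii) *A polynomial square root.* The function $\sqrt{\phi'}$ takes values in $[0,1]$ and is $\frac12$-Lipschitz. Let $p$ be its Bernstein polynomial of degree $q:=\lceil\varepsilon^{-4}\rceil$ on $[-b,b]$. On this interval,
$$0\le p\le1\qquad\text{and}\qquad\big|p-\sqrt{\phi'}\big|\le\frac b{2\sqrt q}\le\varepsilon .$$
Hence $\Psi:=p(L)$ is a self-adjoint contraction with $\|\Psi^2-\phi'(L)\|\le2\varepsilon$. It follows that $\|\Sigma-\Psi^2\|_\square\le3\varepsilon$.

For suitable $f_j\in[0,1]$,
$$\Psi=\sum_{j=0}^q\binom qjf_j\Big(\frac{\mathrm{Id}+L/b}2\Big)^j\Big(\frac{\mathrm{Id}-L/b}2\Big)^{q-j}.$$
Expand this expression and collect equal words in the operators $P_j\otimes Q_j$. The result is $\Psi=\sum_{r\le R}A_r\otimes B_r^\top$ with
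$$R\le(1+\varepsilon^{-2})^q\qquad\text{and}\qquad\sum_r\|A_r\|\|B_r\|\le2^q .$$
Rescale the factors so that $\|A_r\|=\|B_r\|$, and put $Y^\sharp:=\Psi(X)$. ∎

## 8 Proof of Theorem 2.4

Let $\varepsilon_0:=(\varepsilon/\mathcal C)^{200}$ with a sufficiently large $\mathcal C$. Apply Theorem 1.1 to $\Sigma_W$, with $d=n=N$ and accuracy $\varepsilon_0/2$. Call the resulting mixture $Z$.

Let $\mathsf T$ be the transposition operator. Then
$$\Sigma_{W^\sharp}=\tfrac12\big(\Sigma_Z+\mathsf T\Sigma_Z\mathsf T\big)+\tfrac12\big(\Sigma_Z\mathsf T+\mathsf T\Sigma_Z\big), \tag{8.1}$$
so $\|\Sigma_{W^\sharp}\|\le2$. Conjugation by $\mathsf T$ fixes $\Sigma_W$ and preserves the cut norm. The first summand in (8.1) is therefore within $\varepsilon_0/2$ of $\Sigma_W$ in cut norm.

The operator $\Sigma_Z$ is a sum of terms $P\otimes Q$ whose norms add up to at most $\sigma^4$. Since
$$|\operatorname{tr}(\mathsf T(P\otimes Q))|=|\operatorname{tr}(PQ)|\le N\|P\|\|Q\|,$$
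the second summand has cut norm at most $\sigma^4/N$.

For $N\ge\max(\varepsilon_0^{-2},2\sigma^4/\varepsilon_0)$, Theorem 3.4 applies with $\varepsilon_0$. It gives (2.3) and the bound on the number of centers. This threshold for $N$, as well as $R$ and $\sigma^2$, is at most $\exp(C\varepsilon_0^{-5})$. ∎

### 8.1 Proof of Corollary 2.8

Let $W^\sharp$ be an independent Gaussian matrix with covariance $\Sigma_W$. Apply Theorem 3.4 to $W$ and $W'$ with a common center map. On the cell of $m$, the two processes (2.2) differ by at most $2N^{-1/2}|Wm-W'm|$. Couple these two vectors optimally, separately for each $m$, and use $|m|\le2$. ∎

## 9 Proof of Theorem 2.5

In this section $\mathcal C$ may depend on $c_*$, $K$, $\eta$ and $\kappa$. Write
$$\hat Y:=n^{-1/2}\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad G:=(\hat Y-w)^{-1},\qquad f:=\frac1n\operatorname{tr}G,$$
where $w=\sqrt z$ is the root in the upper half-plane. Then $\operatorname{Im}w\ge\eta/(2\sqrt\kappa)$, so $\|G\|\le\mathcal C$. Since $f=2ws_Y(z)-(d-n)/(nw)$, it suffices to compare the values of $f$.

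i) *Concentration and Gaussian replacement.* The hypotheses give $\|\hat T_\alpha\|_F^2\le2/n$ and $\sum_\alpha\|\hat T_\alpha\|_F^2\le2d$. Differentiating the resolvent with respect to $\xi_\alpha$ gives
$$\sum_\alpha|\partial_\alpha f|^2\le\frac{C\|G^2\|_F^2}{n^3}\le\frac{\mathcal C}{n^2},\qquad|\partial_\alpha^kf|\le\frac{\mathcal C}n\|\hat T_\alpha\|_F^k\quad(k=2,3).$$
The Efron–Stein inequality and a second order Taylor expansion yield $\operatorname{Var}f\le\mathcal Cn^{-2}$. Replacing the $\xi_\alpha$ by standard Gaussians one at a time changes $\mathbb Ef$ by at most
$$\mathcal Cn^{-1}\sum_\alpha\|\hat T_\alpha\|_F^3\le\mathcal Cn^{-1/2}.$$
The variance bound also holds for $Y^\sharp$. It remains to compare expectations when $Y$ is Gaussian and independent of $Y^\sharp$.

ii) *Interpolation.* Evaluate $G$ and $f$ at $\sqrt t\,Y+\sqrt{1-t}\,Y^\sharp$. Gaussian integration by parts gives
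$$\frac{d}{dt}\mathbb Ef=\frac1n\mathbb E\operatorname{tr}\big(G^2\mathcal E(G)\big),\qquad\mathcal E(M):=\mathbb E[\hat YM\hat Y]-\mathbb E[\hat Y^\sharp M\hat Y^\sharp].$$
Split $G=G_{\rm d}+G_{\rm o}$ into diagonal and off-diagonal blocks. By the definition of the cut norm, applied to real and imaginary parts, $G_{\rm d}$ contributes at most $\mathcal C\varepsilon$.

The interpolating matrix has a symmetric law, so $\mathbb EG_{\rm o}=0$. Each entry of $\mathcal E(G_{\rm o})$ is thus a centered variable $\operatorname{tr}(M_{ij}G)$ with deterministic $M_{ij}$, and
$$\sum_{i,j}\|M_{ij}\|_F^2\le Cn^{-2}\|\Sigma_Y-\Sigma_{Y^\sharp}\|_F^2\le\mathcal C .$$
The Gaussian Poincaré inequality gives $\operatorname{Var}\operatorname{tr}(MG)\le\mathcal C\|M\|_F^2/n$. Hence $\mathbb E\|\mathcal E(G_{\rm o})\|_F^2\le\mathcal C/n$, and $G_{\rm o}$ contributes at most $\mathcal C/n$. Integration over $t$ finishes the proof. ∎

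## 10 Proof of Theorem 2.6

Put $\varepsilon:=\Delta(W,W')+1/N$, $\gamma:=\varepsilon^{1/5}$ and $a:=5\sqrt\gamma$. By (2.1), part (a) is trivial unless $a\le1$.

i) *Initial bounds.* Let $D:=\Sigma_W-\Sigma_{W'}$ and $\Xi:=\Sigma_W+\Sigma_{W'}$. For $x,z\in\mathbb B$, the matrix
$$D(x,\cdot,z,\cdot)=N(\mathcal S_W-\mathcal S_{W'})(xz^\top)$$
has spectral norm at most $2$ and trace norm at most $\varepsilon N$. Its squared Frobenius norm is thus at most $2\varepsilon N$, and $\|D\|_F^2\le2\varepsilon N^3$.

By (A1) and the singular value decomposition, $\langle M,\Xi(M)\rangle\le2\|M\|_1^2$ for all $M$. This gives $\|\Xi\|\le2N$ and $\operatorname{tr}\Xi\le2N^2$. Since $-\Xi\preceq D\preceq\Xi$, one may write $D=\Xi^{1/2}\Theta\Xi^{1/2}$ with a self-adjoint contraction $\Theta$.

ii) *Removing directions of large variance.* Let $P$ be the spectral projection of $\Xi$ for $(\gamma N,\infty)$. Its rank is at most $2N/\gamma$. Therefore
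$$\|P\Theta P\|_1\le\sqrt{\frac{2N}\gamma}\cdot\frac{\|D\|_F}{\gamma N}\le2\gamma N .$$
Let $\Theta_\pm$ be the positive and negative parts of $P\Theta P$. With an independent standard Gaussian matrix $X$, define the symmetric matrices
$$V_\pm:=\Xi^{1/2}\Theta_\pm^{1/2}(X).$$
For $x,y\in\mathbb B$ one has $\|\Xi^{1/2}(xy^\top)\|_F^2\le2$. Hence $\operatorname{Var}(x^\top V_\pm y)\le2$ and $\|V_\pm\|^2\le2\|\Theta_\pm^{1/2}(X)\|_F^2$. It follows that
$$\mathbb E\|V_+\|^2+\mathbb E\|V_-\|^2\le4\gamma N. \tag{10.1}$$

Set $U:=W+V_-$ and $U':=W'+V_+$. Their covariances differ by
$$\tilde D:=D-PDP=\Xi^{1/2}(\Theta-P\Theta P)\Xi^{1/2}.$$
This form satisfies $|\tilde D|\le4$ on $\mathbb B^4$, and
$$\|\tilde D\|\le2\|(\mathrm{Id}-P)D\|\le2\sqrt{\gamma N}\sqrt{2N}\le aN .$$
By (i) and (10.1), the matrix $\tilde D(x,\cdot,z,\cdot)$ has trace norm at most $5\gamma N$. Its squared Frobenius norm is therefore at most $20\gamma N\le a^2N$. Thus Theorem 3.3(a) applies to $\tilde D$.

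iii) *Subtracting the centers.* Attach the two tests of Theorem 3.3(a) to every point, and let $\pi$ be the center map of Theorem 3.2. Define
$$h(x):=H_U(x)-H_U(\pi(x))=N^{-1/2}(x-\pi(x))^\top U(x+\pi(x)),$$
and define $h'$ in the same way from $U'$. Since $|x+\pi(x)|\le3$, the covariances of $h$ and $h'$ differ by at most $Ca^{1/40}/N$ on all of $\mathbb B\times\mathbb B$.

Each $H_U(m)$ has variance at most $C/N$, and there are at most $2\exp(80a^{1/10}N)$ centers. Together with (10.1), this gives
$$\mathbb E\sup_{\mathbb B}|H_W-h|\le Ca^{1/20}.$$
The same bound holds for $H_{W'}-h'$.

iv) *Proof of (a).* Discretize the criteria at scale $\varepsilon$ on a common net, at an expected cost of $C\varepsilon$. On this net, replace $H_W$ and $H_{W'}$ by $h$ and $h'$, and apply Lemma 6.1. The total error is at most
$$C\varepsilon+Ca^{1/20}+Ca^{1/80}\sqrt{\log(3/\varepsilon)+N^{-1}\log\ell}.$$
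Since $a^{1/80}\le C\varepsilon^{1/800}$, part (a) follows.

v) *A perturbation formula.* Let $u\in\mathbb C^N$ be a unit vector and put $\Pi:=\mathrm{Id}-uu^*$. Let $M$ be Hermitian with $\frac12\Pi\preceq M\preceq\Pi$, and let $Q$ be its pseudo-inverse. For a Hermitian $B$ and $L>0$, the eigenvalue $\lambda:=\lambda_1(B-LQ)$ satisfies $|\lambda|\le\|B\|$ and
$$\big|\lambda-u^*Bu-L^{-1}u^*BMBu\big|\le36\|B\|^3/L^2 .$$
If $\|B\|>L/4$, this follows by bounding the three terms separately. Otherwise, the Schur complement formula gives
$$\lambda=u^*Bu+u^*B\Pi\,(LQ+\lambda-\Pi B\Pi)^{-1}\,\Pi Bu .$$
The inverse, taken on $u^\perp$, differs from $M/L$ by at most $4\|B\|/L^2$, which proves the claim.

vi) *Proof of (b).* Extend $\mathcal S_W$ and $\mathcal S_{W'}$ complex linearly, and put $\Gamma:=(\mathcal S_W-\mathcal S_{W'})(uu^*)$. Apply (v) to $N^{-1/2}W$ and $N^{-1/2}W'$, take expectations and use (2.1). This gives
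$$|\operatorname{tr}(M\Gamma)|\le L\omega+C/L .$$
Take $M=\frac34\Pi\pm\frac14\operatorname{sgn}(\Pi\Gamma\Pi)$, subtract the two traces and optimize over $L$. The result is $\|\Pi\Gamma\Pi\|_1\le C\sqrt\omega$.

By (A1), $\|\Gamma\|\le2/N$, so $\|\Gamma-\Pi\Gamma\Pi\|_1\le4/N$. Therefore
$$\|(\mathcal S_W-\mathcal S_{W'})(uu^*)\|_1\le C\sqrt\omega+4/N. \tag{10.2}$$
For real $u$, only real deformations were used. Polarization of (10.2) bounds the second expression in (1.5), which proves (b). ∎

### 10.1 Proof of Corollary 2.7

Write $u,v\in\mathbb R^{kN}$ in blocks $u_i,v_i\in\mathbb R^N$, and suppose $|u|,|v|\le1$. Since $\sum_i|u_i||v_i|\le1$, the matrices $\mathrm{Id}_k\otimes W$ and $\mathrm{Id}_k\otimes W'$ satisfy (A1). Since $\sum_{i,j}|u_i||v_j|\le k$, a blockwise estimate in (1.5) gives
$$\Delta(\mathrm{Id}_k\otimes W,\mathrm{Id}_k\otimes W')\le\Delta(W,W').$$
By Theorem 2.6(a), statement (a) implies (b).

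For real $x_1,x_2$ one has $(x_1+ix_2)^*W(x_1+ix_2)=x_1^\top Wx_1+x_2^\top Wx_2$. Hence $\lambda_1(N^{-1/2}W+A)=\sqrt2\,F(H_{\mathrm{Id}_2\otimes W})$ for a criterion $F$ depending on $A$, and (b) implies (c). Finally, (c) implies (a) by Theorem 2.6(b). ∎

## 11 Proofs of Lemmas

### 11.1 Proof of Lemma 5.1

Let $g$ be standard Gaussian on the product space, and let $\nu_u$ be the law of $u+t^{-1/2}g$. The terms of the multilinear expansion of $\Phi(u+t^{-1/2}g)$ are uncorrelated. For $u\in U$ this gives
$$\mathbb E\big|\Phi(u+t^{-1/2}g)-\Phi(u)\big|^2=\sum_{J\ne\emptyset}t^{-|J|}\|\Phi_J(u)\|_F^2\le\eta^2/16 .$$
Hence $E_u:=\{v:|\Phi(v)-\Phi(u)|\le\eta/2\}$ satisfies $\nu_u(E_u)\ge3/4$. By the Cauchy–Schwarz inequality,
$$\nu_u(E_u)^2\le\nu_0(E_u)\int\Big(\frac{d\nu_u}{d\nu_0}\Big)^2d\nu_0=\nu_0(E_u)\,e^{t|u|^2},$$
so $\nu_0(E_u)\ge\frac9{16}e^{-3t}$.

Points of $\Phi(U)$ at distance greater than $\eta$ give disjoint sets $E_u$. A maximal family of such points is an $\eta$-net with at most $\frac{16}9e^{3t}\le e^{4t}$ elements. ∎

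### 11.2 Proof of Lemma 6.1

Let $F$ be carried by $\mathcal T$. If $\beta<\infty$, put $\psi(x):=(\beta N)^{-1}\log\mu(\{x\})$. For $\lambda_0>0$ and $\lambda:=\min(\beta N,\lambda_0)$, define
$$\tilde F(h):=\frac1\lambda\log\sum_{x\in\mathcal T}e^{\lambda(h(x)+\psi(x))}. \tag{11.1}$$
Either $\tilde F=F$, or both exceed $\max(h+\psi)$ by an amount in $[0,\lambda_0^{-1}\log|\mathcal T|]$. In both cases $|\tilde F-F|\le\lambda_0^{-1}\log|\mathcal T|$. The gradient of $\tilde F$ is a probability vector, and the absolute values of the entries of its Hessian sum to at most $2\lambda_0$.

The function $-\lambda_0^{-1}\log\sum_ie^{-\lambda_0\tilde F^i}$ is therefore within $\lambda_0^{-1}\log(\ell|\mathcal T|)$ of $\min_iF^i$. The absolute values of the entries of its Hessian sum to at most $4\lambda_0$.

Take $h$ and $h'$ independent and integrate by parts along $\sqrt t\,h+\sqrt{1-t}\,h'$. The difference in question is at most
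$$2\lambda_0^{-1}\log(\ell|\mathcal T|)+2\lambda_0\zeta/N .$$
Optimizing over $\lambda_0$ gives the claim. ∎

### 11.3 Proof of Lemma 6.2

By the sub-Gaussian maximal inequality, dropping $c''$ costs at most $\mathcal C\sqrt LN^{-0.05}$. Replacing $F$ by (11.1) with $\lambda_0=N^{1.02}$ costs at most $2LN^{-0.02}$. It remains to treat
$$f(v):=\frac1\lambda\log\sum_{x\in\mathcal T}e^{\langle v,q(x)\rangle+\lambda\psi(x)},\qquad q:=\lambda N^{-1/2}c'.$$
One has $|q_\alpha|\le5N^{-0.03}$ and $\lambda^{-1}\sum_\alpha|q_\alpha(x)|^3\le125N^{-0.01}$.

Let $[\cdot]_v$ denote the average over $\mathcal T$ with weights proportional to the summands of $f$. Then
$$|\partial_\alpha^3f(v)|\le8\lambda^{-1}\big[|q_\alpha|^3\big]_v .$$
Changing $v_\alpha$ by $s$ changes the average of a non-negative function by a factor between $e^{-10|s|}$ and $e^{10|s|}$.

For $p\in[0,1]$, let the coordinates of $v$ be chosen independently, with $v_\alpha=\xi_\alpha$ with probability $p$ and $v_\alpha=g_\alpha$ otherwise. Let $v^\alpha$ be $v$ with coordinate $\alpha$ set to zero. Then
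$$\frac d{dp}\mathbb Ef(v)=\sum_\alpha\mathbb E\big[f(v^\alpha+\xi_\alpha e_\alpha)-f(v^\alpha+g_\alpha e_\alpha)\big].$$
In a Taylor expansion at $v^\alpha$, the terms of order at most two cancel. Since $\xi_\alpha$ and $g_\alpha$ are sub-Gaussian, the summand for $\alpha$ is at most $\mathcal C\lambda^{-1}\mathbb E[|q_\alpha|^3]_{v^\alpha}$ in absolute value.

By independence and Jensen's inequality,
$$\mathbb E\big[|q_\alpha|^3\big]_v\ge\mathbb Ee^{-10|v_\alpha|}\;\mathbb E\big[|q_\alpha|^3\big]_{v^\alpha}\ge e^{-10}\,\mathbb E\big[|q_\alpha|^3\big]_{v^\alpha}.$$
The derivative is therefore bounded in absolute value by
$$\mathcal C\lambda^{-1}\mathbb E\Big[\sum_\alpha|q_\alpha|^3\Big]_v\le\mathcal CN^{-0.01}.$$
Integration over $p$ finishes the proof. ∎

### 11.4 Proof of Lemma 6.3

Let $I_0:=\{\alpha:\|T_\alpha\|_F\ge1/N\}$. Since $\sum_\alpha\|T_\alpha\|_F^2\le N^2$, one has $|I_0|\le N^4$.

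i) *First test.* Take $\mathcal A:=\{0\}\cup\bigcup_{\alpha\in I_0}T_\alpha\mathbb B$ and $\eta:=\frac12N^{-0.2}$. Apply Lemma 5.1 to each $T_\alpha$, with $k=1$ and $t=64N^{0.4}$. The cost is at most $CN^{-0.2}$. Passing the test gives $|T_\alpha\delta|\le N^{-0.2}$ for $\alpha\in I_0$, and this bound is automatic for the other indices.

ii) *Second test.* Let $\mathcal A$ consist of all vectors
$$v=\sum_{\alpha\in J}c_\alpha T_\alpha y,$$
where $y\in\mathbb B$, $|c|\le1$, $J\subset I_0$, $|J|\le N^{1.1}$, and $|T_\alpha y|\le N^{-0.2}$ for all $\alpha\in J$. By (A2), $\|\sum_\alpha c_\alpha T_\alpha\|_F\le1$, so $\mathcal A\subset\mathbb B$.

Fix such a vector, and note that $\sum_\alpha|c_\alpha|\le N^{0.55}$. Consider the random matrix which equals $N^{0.55}\operatorname{sgn}(c_\alpha)T_\alpha$ with probability $N^{-0.55}|c_\alpha|$, and zero with the remaining probability. The average $M$ of $k:=\lceil N^{0.8}\rceil$ independent copies satisfies
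$$\mathbb E|My-v|^2\le\frac{N^{1.1}N^{-0.4}}k\le N^{-0.1},\qquad\mathbb E\|M\|_F^2\le1+\frac{N^{1.1}}k\le2N^{0.3}.$$
By Markov's inequality, some realization has $|My-v|\le2N^{-0.05}$ and $\|M\|_F^2\le6N^{0.3}$.

At most $(2N^4+1)^k$ matrices $M$ arise in this way. For each of them, Lemma 5.1 with $t=96N^{0.4}$ gives an $N^{-0.05}$-net of $M\mathbb B$. The balls of radius $3N^{-0.05}$ around all these net points cover $\mathcal A$. Choosing one point of $\mathcal A$ in each ball that meets $\mathcal A$ gives
$$\log\mathcal N(\mathcal A,6N^{-0.05})\le CN^{0.8}\log(2N).$$
With $\eta:=6N^{-0.05}$, the cost is at most $CN^{-0.1}\log(2N)\le CN^{-1/20}$.

iii) *Conclusion.* The set $J$ in the statement is contained in $I_0$. It has at most $N^{1.1}$ elements, because $\sum_\alpha(\delta^\top T_\alpha y)^2\le1$. If it is not empty, let $c$ be the unit vector proportional to $(\delta^\top T_\alpha y)_{\alpha\in J}$. Passing the second test then gives the asserted bound. ∎

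## List of symbols

| Symbol | Meaning |
|---|---|
| $\mathbb B$ | closed unit ball of $\mathbb R^N$ |
| $C$, $\mathcal C$ | absolute constants, and constants depending on $K$ |
| $\Delta(W,W')$ | distance between $\mathcal S_W$ and $\mathcal S_{W'}$ (see (1.5)) |
| $F$, $F_m$ | a criterion and its restriction to a cell (see Definition 2.3) |
| $H_W$ | normalized quadratic form of $W$ |
| $h_m$ | surrogate process on the cell of $m$ (see (2.2)) |
| $\pi$ | a center map (see Definition 2.3) |
| $R$, $\sigma^2$ | length and coefficient size of a mixture (see Theorem 1.1) |
| $\mathcal S_W$ | the operator $M\mapsto N^{-1}\mathbb E[WMW]$ |
| $\Sigma_W$ | covariance operator of $W$ |
| $\Vert\cdot\Vert_\square$ | cut norm (see (1.4)) |

## References

Anantharaman-Delaroche, C. and Havet, J.-F. (1990). On approximate factorizations of completely positive maps. *J. Funct. Anal.*, 90.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.*, 234.

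Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*, 34.

Carmona, P. and Hu, Y. (2006). Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.*, 42.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chatterjee, S. and Dembo, A. (2016). Nonlinear large deviations. *Adv. Math.*, 299.

Deitmar, B. (2026). Spectral approximation for the separable covariance mixture model. arXiv:2604.18181.

Erdős, L., Krüger, T. and Schröder, D. (2019). Random matrices with slow correlation decay. *Forum Math. Sigma*, 7.

Esmaili Mallory, M., Huang, K. H. and Austern, M. (2025). Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation. arXiv:2502.15752.

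Fan, Z., Ma, R., Paquette, E. and Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*, 19.

Gorini, N., Jones, C., Kunisky, D. and Pesenti, L. (2026). Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.

Hazarika, J. and Paul, D. (2026). CLT for linear spectral statistics of sample covariances of superimposition of separable covariance components. arXiv:2611.34323.

Latała, R. (2006). Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.*, 34.

Lee, J. R., Raghavendra, P. and Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. *Proc. 47th ACM Symposium on Theory of Computing*.

Lovig, M., Wang, T. and Fan, Z. (2025). On universality of non-separable approximate message passing algorithms. arXiv:2506.23010.

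Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Sawhney, M. and Sellke, M. (2024). Free energy universality of spherical spin glasses. arXiv:2408.13701.

Talagrand, M. (2006). The Parisi formula. *Ann. of Math.*, 163.

Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *Proc. 24th IEEE Conference on Computational Complexity*.
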